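# THE OPTIMAL NUMBER OF PAIRED COMPARISONS FOR SUBSPACE IDENTIFICATION, UP TO AN ADDITIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown point lies in one of $K$ known subspaces, which must be identified from noisy paired comparisons. Canal et al. showed that $O(K\log(K/\delta))$ comparisons suffice for error probability $\delta$. For every $K$ and every noise level, we prove that the smallest sufficient budget is
$$\frac{\ln(1/\delta)+\beta\ln\ln(1/\delta)}{\Gamma}+O(1)\qquad(\delta\to0),$$
with explicit constants $\Gamma$ and $\beta$. Equivalently, the least error probability after $N$ comparisons has exact order $N^\beta e^{-\Gamma N}$. The power $\beta$ is $-1/2$ for two subspaces, $-3/2$ for three, and positive for four or more. The optimum is attained by an algorithm that always queries the second most likely subspace. The matching lower bound holds for all adaptive algorithms.

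***Index Terms—*** Paired comparisons, union of subspaces, active hypothesis testing, fixed budget, exact asymptotics

## 1. INTRODUCTION

Search by paired comparisons locates a target $\boldsymbol w$ by asking which of two items is nearer to it. When the items fall into classes modeled as subspaces $S_1,\dots,S_K$, the first task is to find the subspace containing $\boldsymbol w$. Canal et al. [1] introduced this problem. In their model an item from the correct subspace beats an item from another subspace with probability $1-\rho$, and a comparison between two wrong subspaces is a fair coin. Their main theorem states that Distilled PICASSO errs with probability at most $\delta$ once its budget exceeds
$$\frac{2(K-1)^2}{K(\frac12-\rho)^2}\ln\frac K\delta .\tag{1}$$

Two lines of work bear on this bound. The first gives rates up to multiplicative factors. The knockout tournament of [2] needs only the matches of the true winner to be reliable, so it already replaces $\ln(K/\delta)$ by $O(\ln(1/\delta))$. The correct subspace is also a Condorcet winner, and the recent instance-dependent bounds of [3, 4] apply to it, with constant or logarithmic losses.

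The second line is active hypothesis testing. Sharp first-order results are classical when only the *expected* number of queries is limited [5, 6]. A hard budget such as (1) is more difficult. Bounds on the optimal error exponent appear in [7]. The exponent was later characterized as a limit of minimax problems [8], and as the value of a differential game that can be approximated numerically [9]. To our knowledge it has not been evaluated in the present model for any $K\ge3$. These characterizations also leave all subexponential factors undetermined.

Our contribution is to determine both the exponent and the polynomial factor, for every $K$ and $\rho$. This replaces (1) by a budget that no algorithm can improve by more than a number of comparisons independent of $\delta$.

Several ingredients come from earlier work. The second largest likelihood is the payoff of the game in [9]. Probing the second most likely location appears in [6, 10], for measurements of individual locations. We also use Blackwell's comparison of experiments [11] and a ballot estimate from [12]. The new parts are the rules for choosing the opponent, their analysis, and the matching lower bounds.

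## 2. THE RUNNER-UP ALGORITHM

We set up the model, state the algorithm and the main theorem, and then prove the upper bound for each of two variants. The lower bounds are in Section 3.

### 2.1. Probability model

Fix $K\ge2$ and a known $\rho\in(0,\frac12)$, and let $i^*$ index the correct subspace. A query compares points from two different subspaces. If $i^*$ is one of them, it wins with probability $1-\rho$. Otherwise each wins with probability $\frac12$. The noise is independent across queries.

These are the queries used for identification in [1]. Comparisons within one subspace depend on a further logistic parameter and are fair coins when it vanishes. They therefore cannot improve a guarantee that, like (1), holds for all values of that parameter.

Let $P_i$ be the law of the observations when $i^*=i$. Let $\varepsilon_N$ be the infimum of $\max_iP_i(\hat i\ne i)$ over all adaptive, possibly randomized algorithms that make at most $N$ comparisons and output $\hat i$. We may assume that exactly $N$ are made. Put $N^*(\delta)=\min\{N:\varepsilon_N\le\delta\}$, and define
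$$\theta=\tfrac12\ln\tfrac{1-\rho}{\rho},\qquad \psi(x)=\ln\cosh(\theta x),\qquad D=\psi(1),\qquad J=\theta+D=\ln\tfrac1{2\rho}.$$

Give each subspace a *score* $s_i(t)$, with $s_i(0)=0$. The comparison made at time $t$ adds $\theta-D=\ln(2-2\rho)>0$ to the winner's score and subtracts $J$ from the loser's, giving the scores at time $t+1$. Write $s_{(1)}\ge\dots\ge s_{(K)}$ for the ranked scores, with ties broken arbitrarily. The first two subspaces are the *leader* and the *runner-up*.

Throughout, $\mathbb P$ and $\mathbb E$ refer to the law under which every response is a fair coin. The history $\mathcal F_t$ consists of the first $t$ responses and the algorithm's randomness. Then $e^{s_i(t)}$ is the likelihood ratio of $P_i$ to $\mathbb P$ on $\mathcal F_t$. If $i$ and $j$ are compared at time $t$, with score increments $\Delta s_i$ and $\Delta s_j$, then
$$\sum_k s_k(t)=-2Dt,\qquad \mathbb E\big[e^{p\Delta s_i+q\Delta s_j}\mid\mathcal F_t\big]=e^{\psi(p-q)-(p+q)D}.\tag{2}$$

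We have $P_i(\hat i\neq i)=\mathbb E[e^{s_i(N)};\hat i\ne i]$. This is at most $\mathbb Ee^{s_{(2)}(N)}$ when $\hat i$ is the leader, and its sum over $i$ is at least $\mathbb Ee^{s_{(2)}(N)}$ for any $\hat i$. Taking infima over query rules,
$$\tfrac1K\inf\mathbb Ee^{s_{(2)}(N)}\le\varepsilon_N\le\inf\mathbb Ee^{s_{(2)}(N)}.\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend on $K$, $\rho$ and other fixed parameters, but never on $N$ or on time.

### 2.2. Algorithm overview

The algorithm always queries the runner-up. We call the comparison a *duel* if the opponent is the leader, and a *playoff* if the opponent is ranked third.

**Algorithm 1** Runner-Up Algorithm

```
Require: budget N
s[i] ← 0 for i = 1,...,K
for t = 0,...,N−1 do
    if K = 2, or K ≥ 4 and (6) holds, or K = 3 and (10) holds then
        compare points from the subspaces ranked 1 and 2
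    else
        compare points from the subspaces ranked 2 and 3
    add θ − D to the winner's score; subtract J from the loser's
end for
Return argmax_i s[i]
```

To state its guarantee, let
$$A(\alpha)=D-\psi(1-2\alpha),\qquad B(\alpha)=\frac{2(1-\alpha)D}{K-1},\qquad \varphi(x)=\psi(x)-\frac{K-3}{K-1}Dx .$$

- For $K\ge4$, let $a\in(0,1/K)$ solve $A(a)=B(a)$ and let $\omega\in(0,1)$ solve $\varphi(\omega)=0$. Set $b=1-Ka$ and
$$\Gamma=\frac{2(1-a)D}{K-1},\qquad \beta=\frac{1-a}{2\omega}-\frac12 .\tag{4}$$
- For $K=3$, let $b\in(0,1)$ solve $\psi'(b)=D/3$. Set $a=(1-b)/3$, $\Gamma=(2+b)D/3-\psi(b)$ and $\beta=-3/2$.
- For $K=2$, set $\Gamma=D$ and $\beta=-1/2$.

These roots exist and are unique because $\psi$ is strictly convex with $\psi(0)=\psi'(0)=0$. In particular, $A-B$ increases on $[0,1/K]$, is negative at $0$, and is positive at $1/K$. For $K\ge4$ we have $\Gamma>2D/K$. Also $\varphi(1-a)=\psi(1-a)-\psi(1-2a)+aD>0$, so $\omega<1-a$ and $\beta>0$.

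**Theorem 2.1.** *For every $K\ge2$ and $\rho\in(0,\frac12)$ there are $c,C>0$ such that, for all $N\ge1$,*
$$cN^\beta e^{-\Gamma N}\le\varepsilon_N\le CN^\beta e^{-\Gamma N}.$$
*Algorithm 1 attains the upper bound. Consequently, as $\delta\to0$,*
$$N^*(\delta)=\frac{\ln(1/\delta)+\beta\ln\ln(1/\delta)}{\Gamma}+O(1).$$

The second statement follows from the first by substitution and the monotonicity of $\varepsilon_N$. Since $0<\varepsilon_N\le1$, it suffices to prove the first for large $N$. We begin by estimating the effect of a run of duels. Let $X_n$ be a sum of $n$ independent fair signs, and put
$$\Psi_n(x,y)=e^{-nD}\,\mathbb E\min\{e^{x-\theta X_n},e^{y+\theta X_n}\}.$$

**Lemma 2.2.** *(i) For any algorithm and any stopping time $\sigma\le N$,*
$$\mathbb E[e^{s_{(2)}(N)}\mid\mathcal F_\sigma]\ge\Psi_{N-\sigma}\big(s_{(1)}(\sigma),s_{(2)}(\sigma)\big).$$
*(ii) Uniformly for $\alpha$ in a compact subset of $(0,\frac12]$,*
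$$\Psi_n(x,y)\le C(n+1)^{-1/2}e^{\alpha x+(1-\alpha)y-nA(\alpha)}.\tag{5}$$
*For fixed $\alpha$ and $M$, the reverse inequality holds with some $c>0$ whenever $n$ is large and $|x-y-nA'(\alpha)|\le M\sqrt n$.*

*Proof.* (i) Let $i,j$ be the top two at time $\sigma$. Then $e^{s_{(2)}(N)}\ge\min\{e^{s_i(N)},e^{s_j(N)}\}$. The conditional mean of this minimum is the least weighted error for testing $P_i$ against $P_j$ from the remaining responses, with weights $e^{s_i(\sigma)}$ and $e^{s_j(\sigma)}$.

Under these two hypotheses, any query can be simulated from one comparison of $i$ with $j$. To simulate $i$ against a third subspace, report the result for $i$ with probability $\frac12$, and otherwise report an independent win with probability $1-\rho$. Queries involving only $j$ are symmetric, and queries involving neither are fair coins. Always comparing $i$ with $j$ therefore minimizes the weighted error, and it gives $\Psi_{N-\sigma}$.

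(ii) Tilt the law of $X_n$ by $e^{(1-2\alpha)\theta X_n}$, and put $R=x-y-2\theta X_n$. Then $\Psi_n(x,y)$ equals the exponential in (5) times the tilted mean of $\min\{e^{(1-\alpha)R},e^{-\alpha R}\}$. This minimum lies between $e^{-|R|}$ and $e^{-\alpha|R|}$.

Under the tilt, $2\theta X_n$ is an affine image of a binomial variable and has mean $nA'(\alpha)$. By Stirling's formula, its atoms have mass at most $C(n+1)^{-1/2}$, and those within $O(\sqrt n)$ of the mean have mass at least $cn^{-1/2}$. Summing over the atoms gives (5). Keeping the atom nearest to $x-y$ gives the reverse inequality. □

For $K=2$ we have $\mathbb Ee^{s_{(2)}(N)}=\Psi_N(0,0)$, so this classical case of Theorem 2.1 follows by taking $\alpha=\frac12$.

### 2.3. Variant 1: four or more subspaces

Define
$$v=A'(a),\qquad t_*=\frac{vN}{v+2D/(K-1)},\qquad r_t=\frac{|t-t_*|}{\sqrt N},\qquad h_t=\frac{\frac12\ln N+r_t}{\omega}.$$
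This variant makes a duel at time $t$ exactly when
$$s_{(2)}-s_{(3)}\ge H_t:=\tfrac{K-1}{K-2}\,h_t.\tag{6}$$
We take $N$ large enough that $H_t>J$ and $|H_{t+1}-H_t|\le2D$ for all $t$. The two participants in a duel then remain the top two after it.

Let $\bar s$ be the mean of $s_{(2)},\dots,s_{(K)}$, and let $z_j=s_{(j)}-\bar s$. Put $\kappa(\alpha)=(1-K\alpha)/(K-1)$. By (2), every algorithm satisfies
$$\alpha s_{(1)}+(1-\alpha)s_{(2)}=-tB(\alpha)+(1-\alpha)z_2-\kappa(\alpha)s_{(1)}.\tag{7}$$

The analysis uses three lemmas. The first is an inequality between the constants, and the other two control the last two terms of (7). We write $g(x)=x-\psi(x)/D$, a strictly concave function that vanishes at $0$ and $1$.

**Lemma 2.3.** *If $K\ge4$, then $b<\omega$.*

*Proof.* The claim is equivalent to $g(b)>2b/(K-1)$, and $A(a)=B(a)$ gives $2b/(K-1)=g(1-2a)$. So we must show that the chord of $g$ over $[b,1-2a]$ has negative slope.

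As $K$ increases, $a$ decreases. Since $A$ is concave with $A(0)=0$, the quantity $b=(1-a)(1-2aD/A(a))$ then increases. Both ends of the chord move right, which lowers its slope. It thus suffices to treat $K=4$.

In that case $2\psi(\frac{1+b}2)+bD/3=D$. Define $x\in(0,1)$ by $2\psi(\frac{1+x}2)+\psi(x)=D$. If $\psi(x)<xD/3$, then $b<x<\omega$, as required.

Put $f=\ln\cosh$, $X=\theta x$ and $Y=\theta(1+x)/2$. The equation for $x$ reads $\cosh^2Y\cosh X=\cosh(2Y-X)$, which simplifies to $\tanh Y=2\tanh X$. Since $\theta=2Y-X$ and $D=f(X)+2f(Y)$, the inequality $\psi(x)<xD/3$ becomes
$$Xf(Y)-(3Y-2X)f(X)>0.$$
Expand in $u=\tanh X<\frac12$, using $X=\sum_{j\ge0} u^{2j+1}/(2j+1)$, $f(X)=\sum_{k\ge0}u^{2k+2}/(2k+2)$, and the same series at $2u$ for $Y$ and $f(Y)$. The left side equals $\sum_m c_mu^{2m+3}$, where
$$c_m=\sum_{j+k=m}(4^k-1)\left[\frac2{(2j+1)(k+1)}-\frac3{(2k+1)(j+1)}\right].$$
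Here $c_0=c_1=0$ and $c_2=\frac12$. For $j,k\ge1$ the bracket is at least $-\frac{3}{2(2k+1)(j+1)}\ge-\frac1{2m}$. Hence for $m\ge3$,
$$c_m\ge(4^m-1)\left[\frac{m-1}{(m+1)(2m+1)}-\frac1{6m}\right]>0.\qquad\square$$

**Lemma 2.4.** *Under rule (6), $z_j\le J$ for all $j\ge4$. At a duel $z_2\ge h_t$, and at a playoff $z_2\le h_t+2J$.*

*Proof.* We show by induction that
$$s_{(4)}\le s_{(K)}+J,\qquad I_t:=\min\{s_{(2)}+s_{(3)}-H_t,\;2s_{(3)}\}\le2s_{(K)}+2J.\tag{8}$$
Both hold at time $0$. Let primes denote the next time. Only the top three are compared, so $s'_{(4)}\le s_{(4)}\le s'_{(K)}+J$. This proves the first inequality.

The second is immediate if $s'_{(3)}\le s'_{(K)}+J$. Otherwise $s'_{(3)}>s_{(4)}$, so the top three form the same set as before and $s'_{(K)}=s_{(K)}$. After a playoff, $I_{t+1}\le s_{(2)}+s_{(3)}-2D-H_{t+1}\le I_t$. After a duel, $I_{t+1}\le2s'_{(3)}\le2s_{(3)}=I_t$. This proves (8).

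The bound on $z_j$ follows from (8) and $\bar s\ge s_{(K)}$. Next, $z_2=\frac1{K-1}\sum_{j\ge3}(s_{(2)}-s_{(j)})$. Each summand is at least $H_t$ at a duel, and (8) shows that each is at most $H_t+2J$ at a playoff. □

**Lemma 2.5.** *Fix $\Lambda>0$, let $\alpha=a\pm\Lambda/\sqrt N$, and put $U_t=e^{-\kappa(\alpha)s_{(1)}(t)}$ and $d_t=\mathbb E[U_t;\text{ duel at }t]$. Under rule (6), for large $N$,*
$$\mathbb EU_N+\sum_{t<N}d_t\le C.$$

*Proof.* Since $\varphi'(\omega)>0$, we can choose $\nu=\omega-\Lambda'/\sqrt N$, with $\Lambda'$ fixed, so that $\varphi(\nu)\le-1/\sqrt N$. Put $\mu=\nu/(K-1)-\kappa(\alpha)$. By Lemma 2.3, $\mu\to(\omega-b)/(K-1)>0$. For large $N$ we also have $\kappa(\alpha)>0$, so $\mu<\nu/(K-1)$. Consider
$$V_t=U_t\sum_{j\ge2}e^{\nu z_j}=e^{2\nu Dt/(K-1)}\sum_{j\ge2}e^{\mu s_{(1)}+\nu s_{(j)}}.$$

*A change of leader cannot increase $V$.* The old leader is still in the top two after either kind of step. Suppose it has been overtaken by a margin $\ln x\ge0$. Shift the scores so that its own is zero, and let $R\le K-2$ be the sum of $e^{\nu s_j}$ over the bottom $K-2$ subspaces. The weighted AM–GM inequality gives
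$$x^\nu+R\ge(1+R)x^{\nu/(1+R)}\ge(1+R)x^\mu .$$
Up to a common factor, the right side is $V_{t+1}$, and the left side is the same expression computed with the old leader. We may therefore keep the old leader when bounding $V_{t+1}$.

*Playoffs.* By (2), the terms $j=2,3$ are multiplied in conditional mean by $e^{\varphi(\nu)}\le e^{-1/\sqrt N}$. By Lemma 2.4, the other terms total at most $CU_t$ after the step.

*Duels.* The term $j=2$ is multiplied in conditional mean by
$$\exp\{\varphi(\nu)+\psi(\nu-\mu)-\psi(\nu)-\mu D\}\le e^{-\mu D}.$$
The other terms total at most $Ce^{-\nu H_t}V_t$ after the step, and $\min_tH_t\to\infty$. Hence $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(e^{-1/\sqrt N}-c)V_t$. Moreover $V_t\ge U_te^{\nu h_t}\ge c\sqrt Ne^{r_t}U_t$, by Lemma 2.4 and $h_t=O(\sqrt N)$.

A playoff cannot increase $U_t$, and a duel changes it by a bounded factor. Altogether,
$$\mathbb EV_{t+1}\le e^{-1/\sqrt N}\,\mathbb EV_t+C\,\mathbb EU_t-c\sqrt Ne^{r_t}d_t,\qquad \mathbb EU_{t+1}\le\mathbb EU_t+Cd_t.\tag{9}$$
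Multiply the first inequality by $e^{-r_{t+1}}$ and sum over $t<T\le N$. The $V$ terms telescope because $|r_{t+1}-r_t|\le1/\sqrt N$. This leaves
$$\sum_{t<T}d_t\le C+\frac C{\sqrt N}\sum_{t<T}e^{-r_t}\,\mathbb EU_t .$$
By the second inequality in (9), $\mathbb EU_T$ obeys a bound of the same form. Since $\sum_te^{-r_t}\le C\sqrt N$, the discrete Gronwall inequality gives $\mathbb EU_T\le C$ for all $T\le N$. The last display then bounds $\sum_td_t$. □

*Proof of the upper bound in Theorem 2.1 for $K\ge4$.* The first comparison is a playoff. For $1\le t\le N$, let $\mathcal A_t$ be the event that there is a playoff at time $t-1$ and, if $t<N$, a duel at time $t$. After the last playoff, a single pair duels until the end and finishes as the top two. Summing over the time of the last playoff gives
$$\mathbb Ee^{s_{(2)}(N)}\le\sum_{t=1}^N\mathbb E\big[\Psi_{N-t}(s_{(1)}(t),s_{(2)}(t));\mathcal A_t\big].$$

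Let $\Lambda=(1+1/\omega)/v$. For the $t$-th term take $\alpha=a+\Lambda/\sqrt N$ if $t\le t_*$, and $\alpha=a-\Lambda/\sqrt N$ otherwise. Taylor expansion at $a$ yields
$$(N-t)A(\alpha)+tB(\alpha)\ge N\Gamma+(\alpha-a)\Big(v+\frac{2D}{K-1}\Big)(t_*-t)-C\ge N\Gamma+\Big(1+\frac1\omega\Big)r_t-C.$$
On $\mathcal A_t$, Lemma 2.4 gives $z_2(t)\le h_t+C$, so
$$(1-\alpha)z_2(t)\le(\beta+\tfrac12)\ln N+r_t/\omega+C.$$
By (5) and (7), the $t$-th term is therefore at most
$$CN^{\beta+1/2}e^{-\Gamma N}\,(N-t+1)^{-1/2}e^{-r_t}\,\mathbb E[U_t;\mathcal A_t].$$
Since $N-t_*\ge cN$, we have $(N-t+1)^{-1/2}e^{-r_t}\le CN^{-1/2}$. Summing over $t$, with Lemma 2.5 applied to each of the two values of $\alpha$, gives $CN^\beta e^{-\Gamma N}$. Now apply (3). □

### 2.4. Variant 2: three subspaces

For three subspaces the duel rule does not depend on the budget. It is built on a different inequality between the constants.

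**Lemma 2.6.** *If $K=3$, then $A(a)>\Gamma$.*

*Proof.* With $u=1-2a=(1+2b)/3>b$, we have $A(a)-\Gamma=D(g(u)-g(b))$. Let $x_0$ maximize $g$. Then $g'(0)=1$, $g'(b)=\frac23$ and $g'(x_0)=0$. Since $|g''|$ decreases on $[0,1]$,
$$|g''(b)|\,g(b)\le\int_0^bg'|g''|=\tfrac5{18},\qquad |g''(b)|\,\big(g(x_0)-g(b)\big)\ge\int_b^{x_0}g'|g''|=\tfrac4{18}.$$
Thus $g(x_0)\ge\frac95g(b)$. If $u\le x_0$, then $g(u)>g(b)$ by monotonicity. Otherwise concavity gives $g(u)\ge\frac{1-u}{1-x_0}g(x_0)\ge\frac23g(x_0)>g(b)$. □

Fix $\alpha\in(0,a)$ with $A(\alpha)>\Gamma$. Since $1-3\alpha>b$, we can fix $b_0\in(0,b)$ close enough to $b$ that
$$b_1:=\frac{b_0(1-2\alpha)}{b_0+\alpha}\in(b,1).$$
For a large constant $L$, chosen below, set
$$y_j=s_{(j)}+\tfrac23Dt-L,\qquad W_t=e^{\alpha y_1+(1-\alpha)y_2}\ge e^{y_2}.$$
This variant makes a duel exactly when
$$W_t\ge e^{b_0y_3}.\tag{10}$$

Under $\mathbb P$, the shifted score of a compared subspace changes by $\xi=\pm\theta-D/3$, with a fair sign. The shifted score of the remaining subspace rises by $2D/3$. Let $Z_n$ be a random walk from $0$ with steps $\xi$. For $p>0$, define
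$$G^p_n(y)=\mathbb E\exp\big(p\min\{y+Z_n,Z_0,\dots,Z_n\}\big).$$
This function is nondecreasing in $y$ and constant for $y\ge0$. It satisfies
$$G^p_0(y)=e^{py},\qquad G^p_{n+1}(y)=\mathbb E\,G^p_n(y+\xi)\qquad(y\le0).\tag{11}$$
Put $\Gamma_0=\Gamma-2D/3$ and $\pi_n=(n+1)^{-3/2}$. Then $\mathbb Ee^{b\xi}=e^{-\Gamma_0}$, and tilting the steps by $e^{b\xi}$ gives them mean zero.

**Lemma 2.7.** *For all $n\ge0$ and all real $y$,*
$$G^{b_1}_n(y)\le C\pi_ne^{-n\Gamma_0}e^{b_0\min\{y,0\}}.\tag{12}$$

*Proof.* We use [12, Lemma 2.2]. For a walk with i.i.d. centered steps of finite positive variance, and for $k,x\ge0$ and $n\ge1$, it gives
$$\Pr\Big(\min_{j\le n}Z_j\ge-k,\ Z_n+k\in[x,x+1]\Big)\le C(k+1)(x+1)n^{-3/2}.$$
We may assume $y\le0$ and $n\ge1$. Apply this estimate to the tilted walk with $x=|y|+l$, undo the tilt, and sum over integers $l\ge0$. The result is
$$\mathbb P\big(\min\{y+Z_n,Z_0,\dots,Z_n\}\ge-k\big)\le C\pi_ne^{-n\Gamma_0}(k+1)e^{bk}(1+|y|)e^{by}.$$
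Multiply by $e^{-b_1(k-1)}$ and sum over integers $k\ge1$. This bounds $G_n^{b_1}(y)$, and (12) follows from $b_0<b<b_1$. □

*Proof of the upper bound in Theorem 2.1 for $K=3$.* Write $G_n=G^{b_1}_n$. In this proof $C$ does not depend on $L$. Since $y_1+y_2+y_3=-3L$, we have $y_3\le-L$ and
$$\ln W_t=(1-2\alpha)y_2-\alpha y_3-3\alpha L.$$

At a playoff, $y_3>(\ln W_t)/b_0$. Substituting gives $W_t\le\eta e^{b_1y_2}$, where $\eta=e^{-3\alpha b_0L/(b_0+\alpha)}<1$. As $W_t\ge e^{y_2}$ and $b_1<1$, this forces $y_2<0$. Hence $W_{t+1}\le CW_t\le C\eta\,G_0(y_2)$.

At a duel, $(\alpha+b_0)(y_2-y_3)\ge3\alpha L-(1-3\alpha-b_0)y_2$. The right side is at least $3\alpha L$ if $y_2\le0$, while $y_2-y_3\ge L$ if $y_2>0$. For large $L$, therefore, $y_2-y_3>J$ and the dueling pair stays on top. Reordering that pair can only decrease $W$, because $\alpha<\frac12$. So (2) gives $\mathbb E[W_{t+1}\mid\mathcal F_t]\le e^{2D/3-A(\alpha)}W_t$.

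Put $w_t=e^{t\Gamma_0}\mathbb EW_t$, $m_t=e^{t\Gamma_0}\mathbb EG_0(y_2(t))$ and $q=e^{\Gamma-A(\alpha)}<1$. We have shown that
$$w_0\le1,\qquad w_{t+1}\le qw_t+C\eta\,m_t.$$

To bound $m_T$, follow $M_t=G_{T-t}(y_2(t))+G_{T-t}(y_3(t))$ for $t\le T$. Re-ranking after a step cannot increase this sum, since $G_n$ is nondecreasing. By (11), the term of a compared subspace with $y_j\le0$ keeps its conditional mean.

Only two kinds of term are left, and both occur at duels. One is the term $j=3$, for which $e^{b_0y_3}\le W_t$. The other is the term $j=2$ when $y_2>0$, for which $1\le W_t$. By (12), each is at most $C\pi_{T-t}e^{-(T-t)\Gamma_0}W_t$ after the step. Summing over $t$ and applying (12) to $M_0$, we obtain
$$m_T\le C\pi_T+C\sum_{t<T}\pi_{T-t}w_t .$$

Note that $\sum_{t\le T}\pi_t\pi_{T-t}\le C\pi_T$ and $q^n\le C\pi_n$. If $w_t\le R\pi_t$ for all $t<T$, the two recursions thus give
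$$w_T\le\big(C_1+C_2\eta(1+R)\big)\pi_T,$$
with $C_1,C_2$ independent of $L$, $R$ and $T$. Take $R=C_1+1$, and take $L$ so large that $C_2\eta(1+R)\le1$. By induction $w_T\le R\pi_T$ for all $T$. Finally,
$$\mathbb Ee^{s_{(2)}(N)}\le e^{L-2DN/3}\,\mathbb EW_N\le Re^LN^{-3/2}e^{-\Gamma N}.\qquad\square$$

## 3. MATCHING LOWER BOUNDS

In this section the algorithm is arbitrary. By (3), it suffices to prove $\mathbb Ee^{s_{(2)}(N)}\ge cN^\beta e^{-\Gamma N}$.

### 3.1. Four or more subspaces

The proof examines a window of about $\sqrt N$ comparisons. Querying the leader in this window tends to lower $s_{(1)}$, and avoiding the leader allows $z_2$ to become large. Either effect increases (7).

*Proof of the lower bound in Theorem 2.1 for $K\ge4$.* Let $\lambda=\omega\kappa(a)/(1-a)\in(0,1)$. Call time $t$ *high* if one of the compared subspaces has score at least $s_{(1)}-J$.

*Step 1: the total weight of high times.* By (2), $\sum_ie^{\lambda s_i(t)}$ is a supermartingale starting at $K$. At a high time its conditional mean drops by at least $ce^{\lambda s_{(1)}}$. So for every stopping time $\sigma\le N$,
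$$\mathbb Ee^{\lambda s_{(1)}(\sigma)}\le K,\qquad \mathbb E\sum_{t\text{ high}}e^{\lambda s_{(1)}(t)}\le C.\tag{13}$$

*Step 2: positive drift at all other times.* For a small $\zeta\in(0,\frac12)$, let
$$F_t=\sum_{j\ge2}(e^{\omega z_j/2}-\zeta)^2.$$
Since $z_2\ge0$, we have $0\le F_t\le Ke^{\omega z_2}$. At a time that is not high, the leader and its score are unchanged, and $\bar s$ falls by $2D/(K-1)$. Follow one of the other subspaces through such a step, writing $u=e^{\omega z_j/2}$.

- If it is compared, then $u^2$ keeps its conditional mean because $\varphi(\omega)=0$. Its term has drift $2\zeta(1-e^{\varphi(\omega/2)})u>0$.
- If it is not compared, then $u$ is multiplied by $p=e^{\omega D/(K-1)}>1$. Its term changes by at least $2(p-1)u(u-\zeta)\ge-(p-1)\zeta^2/2$.

The runner-up has $u\ge1$, so in either case its term has drift at least $c\zeta$, with $c$ independent of $\zeta$. Fix $\zeta$ small enough that the total drift is at least a positive constant. At high times we use $F_{t+1}-F_t\ge-F_t$. Thus at all times
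$$\mathbb E[F_{t+1}-F_t\mid\mathcal F_t]\ge c-Ce^{\omega z_2(t)}\mathbf 1\{t\text{ high}\}.\tag{14}$$

*Step 3: the window.* Recall that $v=A'(a)>0$. Let $\tau\in[1,N]$ be the first time at which $s_{(1)}-s_{(2)}\ge v(N-t)$. Increments are bounded, so
$$|s_{(1)}(t)-s_{(2)}(t)-v(N-t)|\le C(1+t-\tau)\qquad(t\ge\tau).\tag{15}$$

Fix a small $\epsilon>0$. If $\tau\ge(1-\epsilon)N$, set $\sigma=\tau$. In this case (15) and $s_{(1)}(N)\ge-2DN/K$ imply
$$s_{(2)}(N)\ge-2DN/K-C(1+\epsilon N)\ge-(\Gamma-c)N\tag{16}$$
for small $\epsilon$ and large $N$, because $\Gamma>2D/K$.

Otherwise, let $m=\lceil\sqrt N\rceil$. Let $\sigma$ be the smaller of $\tau+m$ and the first time $t\ge\tau$ at which
$$e^{\omega z_2(t)}\ge\eta m\,e^{\lambda s_{(1)}(t)},\tag{17}$$
where $\eta>0$ is a small constant.

Inequality (17) fails for $\tau\le t<\sigma$. If $\sigma>\tau$, bounded increments then give $F_\sigma\le C\eta m\,e^{\lambda s_{(1)}(\sigma)}$. Sum (14) over $\tau\le t<\sigma$ and apply (13). This yields $\mathbb E[\sigma-\tau]\le C\eta m$, with $C$ independent of $\eta$. By Markov's inequality we can fix $\eta$ so that $\mathbb P(\sigma<\tau+m)\ge\frac12$.

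*Step 4: conclusion.* On $\{\sigma<\tau+m\}$ there are two possibilities. If $\tau\ge(1-\epsilon)N$, then (16) gives more than is needed. Otherwise (17) holds at $\sigma$, and $N-\sigma\ge\epsilon N/2$. By (15), the reverse form of (5) applies with $\alpha=a$. Lemma 2.2 and (7) then give
$$\mathbb E[e^{s_{(2)}(N)}\mid\mathcal F_\sigma]\ge\frac c{\sqrt N}\,e^{-\Gamma N+(1-a)z_2(\sigma)-\kappa(a)s_{(1)}(\sigma)}\ge\frac c{\sqrt N}(\eta m)^{(1-a)/\omega}e^{-\Gamma N}.$$
By (4), the right side is at least $cN^\beta e^{-\Gamma N}$. Taking expectations finishes the proof. □

### 3.2. Three subspaces

*Proof of the lower bound in Theorem 2.1 for $K=3$.* Use the shifted scores of Section 2.4 with $L=0$, so that $y_1\ge0$. Let $Q_t=\min\{y_2(t)+J,0\}$, and let $\xi_t$ be the next increment of the shifted score of the current runner-up. After the step, the old leader's shifted score is at least $-J$. Hence $Q_{t+1}\ge\min\{Q_t+\xi_t,0\}$, and so $G^1_n(Q_{t+1})\ge G^1_n(Q_t+\xi_t)$.

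If the runner-up is compared, the right side has conditional mean $G^1_{n+1}(Q_t)$, by (11). If it is not, then $\xi_t=2D/3=\ln\mathbb Ee^\xi$. By its definition, $G^1_n(y)$ is a concave function of $e^y$, so Jensen's inequality gives $G^1_n(Q_t+\xi_t)\ge G^1_{n+1}(Q_t)$. Thus $G^1_{N-t}(Q_t)$ is a submartingale, and
$$e^J\,\mathbb Ee^{y_2(N)}\ge G^1_N(0)\ge\mathbb P\Big(\min_{n\le N}Z_n\ge0\Big)\ge\frac1N\,\mathbb P(Z_N\ge0).$$
The last step is the classical cycle argument. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative, obtained by starting just after a minimal partial sum.

Tilting by $e^{bZ_N}$ and applying Stirling's formula to the least nonnegative atom gives $\mathbb P(Z_N\ge0)\ge cN^{-1/2}e^{-N\Gamma_0}$. Therefore $\mathbb Ee^{s_{(2)}(N)}\ge cN^{-3/2}e^{-\Gamma N}$. This completes the proof of Theorem 2.1. □

## 4. EXPLICIT BOUNDS AND AN EXAMPLE

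The $O(1)$ term in Theorem 2.1 depends on $K$ and $\rho$. For comparison with (1) at a given $\delta$, we record a cruder but fully explicit consequence of (2). Its upper bound uses Wald's likelihood ratio argument [13].

**Proposition 4.1.** *For all $K\ge2$, $\rho\in(0,\frac12)$ and $\delta\in(0,1)$,*
$$\frac{K-1}{2D}\ln\frac1{4\delta}\le N^*(\delta)\le\frac K{2D}\ln\frac1{2\rho\delta}.$$

*Proof.* Compare the top two until $s_{(2)}\le\ln\delta$, and output the leader. Every score stays above $\ln\delta-J$, so (2) gives $2Dt\le K(J-\ln\delta)$ at all times. Under $P_i$, the error probability is at most $\mathbb E[e^{s_i};s_i\le\ln\delta]\le\delta$, with $s_i$ evaluated at the stopping time.

For the lower bound, $\mathbb Es_{(1)}(N)\le\ln\mathbb E\sum_ie^{s_i(N)}=\ln K$. By Jensen's inequality and (2), the average error probability of any algorithm is at least
$$\frac1K\,\mathbb E\sum_{j\ge2}e^{s_{(j)}(N)}\ge\frac{K-1}K\exp\Big(-\frac{2DN+\ln K}{K-1}\Big)\ge\frac14e^{-2DN/(K-1)}.\qquad\square$$

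Take $K=10$, as in the image search application of [1], and $\rho=0.1$. Then $a\approx0.0626$ and $\omega\approx0.724$. With coefficients rounded, Theorem 2.1 reads
$$N^*(\delta)=9.40\ln(1/\delta)+1.39\ln\ln(1/\delta)+O(1),$$
whereas (1) equals $101.25\ln(10/\delta)$. At $\delta=0.01$, the theorem of [1] prescribes 700 comparisons, and Proposition 4.1 places the optimum between 29 and 60.

The constants simplify under heavy noise. As $\rho\to\frac12$, we have $D\sim2(\frac12-\rho)^2$ and $\psi(x)/D\to x^2$. Then $\Gamma/D\to25/36$ for $K=3$, and for $K\ge4$,
$$\frac\Gamma D\to\frac{2K-3}{(K-1)^2},\qquad \beta\to\frac3{4(K-3)}.$$

## 5. DISCUSSION

We have determined the budget for subspace identification in the model of [1] to within an additive constant, for every number of subspaces and every noise level. The scores are log posteriors up to a common shift, and (3) also holds for the average error. Theorem 2.1 therefore gives the order of the optimal Bayes error under a uniform prior as well. Algorithm 1 can replace the first phase of PICASSO without any change to the localization phase.

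Unlike Distilled PICASSO, Algorithm 1 is adaptive, and adaptivity is needed to remove the factor $\ln K$ from (1). For a schedule fixed in advance, the average over $i$ of the divergence of $P_i$ from $\mathbb P$ is at most $2N(1-2\rho)^2/K$. Fano's inequality requires this to be at least $(1-\delta)\ln K-\ln2$.

Our analysis assumes that $\rho$ is known and that comparisons between wrong subspaces are exactly fair. It leaves open the cost of relaxing these assumptions, and the dependence of the additive constant on $K$ and $\rho$.
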